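# Testing Identity and Closeness of Quantum States with Purified Query Access

Claude

*Autonomous unpublished manuscript*

## Abstract

We study identity testing (state certification) and closeness testing of $d$-dimensional mixed states, when the tester can run a unitary that prepares a purification of each state, and can also run its inverse. For trace distance $\alpha$, the best bounds known to us were $O(d/\alpha)$ and $\Omega(\sqrt d/\alpha)$ queries.

We show that the query complexity of both problems, and of mixedness testing, is
$$\Theta\Big(\min\Big\{\frac{d^{2/3}}{\alpha^{4/3}},\ \frac d\alpha\Big\}\Big)$$
for all $d\ge2$ and all $\alpha$ below an absolute constant. The same holds for testing whether a bipartite state of total dimension $d$ is a product state. For Hilbert–Schmidt distance $\delta$, the complexity is $\Theta(\min\{\delta^{-4/3},\sqrt d/\delta\})$.

The upper bounds amplify an operator-valued statistic of small sensitivity. The lower bounds adapt the coupling method of Acharya, Sun and Zhang from differential privacy to quantum queries. We bound the advantage of any query algorithm by the cost of coupling two random Young diagrams, one box at a time.

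## 1 Introduction

Checking that a device produces the intended quantum state is a basic task in quantum information. When the tester only receives copies of the state, the task is well understood. It takes $\Theta(d/\alpha^2)$ copies to decide whether a $d$-dimensional state equals a given state or is $\alpha$-far from it in trace distance. The same number suffices to compare two unknown states [OW15, BOW19].

Often the state is the output of a circuit that the tester can run forwards and backwards. This is called *purified query access*. For classical distributions it gives polynomial savings over sampling [BHH11, CFMW10, LWL24, CKO25].

For quantum states, Gilyén and Li [GL20] gave a tester with $O(d/\alpha)$ queries. This improves on copies in $\alpha$, but not in $d$. Lifting the copy lower bound gives only $\Omega(\sqrt d/\alpha)$ queries [WZ23, TWZ25, CWZ25].

These bounds leave open whether access to the circuit reduces the dependence on the dimension at all. In this paper we show that it does, and we determine by how much.

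### 1.1 Results and Techniques

The problems are defined in Section 2, and Table 1 summarizes the bounds.

| Problem | Copies | Queries, earlier bounds | Queries, this paper |
|---|---|---|---|
| Hilbert–Schmidt testing | $\Theta(\delta^{-2})$ | $O(\min\{\delta^{-2},\sqrt d/\delta\})$, $\Omega(1/\delta)$ | $\Theta(\min\{\delta^{-4/3},\sqrt d/\delta\})$ |
| Mixedness, identity and closeness testing | $\Theta(d/\alpha^2)$ | $O(d/\alpha)$, $\Omega(\sqrt d/\alpha)$ | $\Theta(\min\{d^{2/3}/\alpha^{4/3},d/\alpha\})$ |

*Table 1. The copy bounds are from [OW15, BOW19]. The earlier query upper bounds are from [GL20], and the earlier query lower bounds follow by lifting [CWZ25].*

1. **Query lower bounds via coupling.** Acharya, Sun and Zhang [ASZ18] bound a private tester by the expected Hamming distance of a coupling between the two hypotheses. They couple $m$ uniform samples over $[k]$ with $m$ samples from Paninski's mixture [Pan08]. Inside each pair of symbols, it is enough to couple the *sorted* counts. Averaging over the mixture then cancels the term linear in $\alpha$, and the cost falls from $\alpha m$ to $O(\alpha^2m^{3/2}/\sqrt k)$.

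   For quantum states, a Young diagram plays the role of the sorted counts. We show that, up to a small error, running the oracle only adds and removes boxes of this diagram. We then couple the diagrams under the two hypotheses by a unitary map (Theorem 6). For our priors, the cost after $q$ queries is $O(\alpha^2q^{3/2}/d+\alpha q/d)$. The first term is the cost in [ASZ18] with $k=d^2$.

2. **Hilbert–Schmidt testing.** Our tester stores $s=O(\delta^{-4/3})$ copies and lets one more copy interact weakly with each of them. This defines an operator on the stored copies that is zero when the two states are equal. The operator has small sensitivity to each stored copy, so it concentrates. We can therefore amplify it without preparing the stored copies again. The tester has one-sided error, and it is optimal (Theorem 7).

3. **Identity and closeness testing.** The Hilbert–Schmidt tester is also optimal in trace distance, already for mixedness testing (Theorem 15). If one of the states has rank at most $r$, then $O(r^{2/3}/\alpha^{4/3})$ queries suffice in any dimension.

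4. **Independence testing.** Testing whether a state on $\mathbb C^{d_1}\otimes\mathbb C^{d_2}$ is a product state has the same complexity, with $d=d_1d_2$ (Theorem 16).

All our results count queries. The tester also applies $O(s^2)$ partial swaps, and we do not claim an improved running time. The lower bounds allow controlled queries to the oracle and its inverse. They do not address queries to its complex conjugate, which are studied in [TWZ25].

### 1.2 Related Work

The closest earlier work is [GL20], whose bounds appear in Table 1. Estimating the trace distance is a harder problem, studied recently in [Wan26, CGW26, Pat26]. It needs $\tilde\Omega(d^2/\alpha^2)$ copies, and hence $\tilde\Omega(d/\alpha)$ queries by lifting. Our bound therefore cannot be reached by estimating the distance.

For classical distributions over $[k]$, Canonne, Kothari and O'Donnell [CKO25] test uniformity with $O(k^{1/3}/\alpha^{4/3})$ queries when $\alpha\ge k^{-1/2}$. They first draw samples, and then estimate the mean of a statistic that the samples define. Our tester follows this two-phase plan, but its stored samples are quantum and stay unmeasured. Diagonal states can be compared with $O(\sqrt d/\alpha)$ queries [LWL24], so our lower bound needs non-commuting instances.

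We borrow several other tools.

- Partial swaps come from density matrix exponentiation [LMR14], and their signed form from [KLLOY17].
- Amplifying without preparing the input again goes back to [MW05].
- Our variance bound uses a quantum Efron–Stein inequality, as in [DFMO25].
- Running an algorithm on a superposition of oracles underlies the adversary method [Amb02], compressed oracles [Zha19] and transfer operators [Bel26].
- A Haar random state is simulated through the symmetric subspace in [AMR20].
- The polynomial norms in Section 4.2 are classical [FK90], and the operator in Appendix B is the Kohn Laplacian.

From [ASZ18] we take the plan of the lower bound, and the use of a low-sensitivity statistic for the upper bound. Their theorems concern classical samples, and we do not invoke them.

### 1.3 Organization of the paper

Section 2 fixes the model and notation. Section 3 proves the coupling theorem. Section 4 treats Hilbert–Schmidt testing, and contains the tester and the hard instance. Sections 5 and 6 deduce the results in trace distance. Three lemmas are proved in the appendices.

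## 2 Preliminaries

We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the trace, Hilbert–Schmidt and operator norms. The trace distance is $d_{\rm tr}(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. Inner products are linear in the second argument. The operator $S_{ij}$ swaps the $i$th and $j$th copies of $\mathbb C^d$. Throughout, $d\ge2$.

**Definition 1.** An *oracle* for a state $\rho$ on $\mathbb C^d$ is a unitary $U$ on $\mathbb C^d\otimes\mathbb C^{d_B}$ such that $U|0\rangle$ has reduced state $\rho$ on the first factor. A *query* is a controlled application of $U$ or $U^\dagger$. A tester knows $d_B$, and must work for every $d_B$ and every oracle.

In each problem below, the tester must be correct with probability at least $0.9$. We write $\mathsf Q(\cdot)$ for the least worst-case number of queries.

**Closeness Testing (CT).** Given oracles for $\rho$ and $\sigma$, accept if $\rho=\sigma$ and reject if $d_{\rm tr}(\rho,\sigma)\ge\alpha$.

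**Identity Testing (IT).** This is the same task with $\sigma$ given explicitly, and we take the worst case over $\sigma$. The case $\sigma=I/d$ is **Mixedness Testing (MT)**.

**Hilbert–Schmidt Testing (HS).** Given oracles for $\rho$ and $\sigma$, accept if $\rho=\sigma$ and reject if $\|\rho-\sigma\|_2\ge\delta$.

All Young diagrams have at most $d$ rows. We write $\lambda\vdash n$ if $\lambda$ has $n$ boxes, and $\lambda\nearrow\mu$ if $\mu$ is $\lambda$ with one more box. The box in row $i$ and column $j$ has *content* $c(\square)=j-i$. Let
$$p(\lambda)=\sum_{\square\in\lambda}c(\square)=\frac12\sum_i\lambda_i(\lambda_i+1-2i).$$
Let $f^\lambda$ be the number of standard tableaux of shape $\lambda$. Let $V^m_\lambda$ be the irreducible representation of $\mathrm U(m)$ with highest weight $\lambda$. Let $Y_\lambda$ be the projector onto the $\lambda$-isotypic subspace of $(\mathbb C^d)^{\otimes n}$.

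**Fact 2** (Schur–Weyl duality; see [GW09, VO05]). Let $\lambda\vdash n$, $\mu\vdash n+1$ and $M\ge d$.

1. $\operatorname{tr}Y_\lambda=f^\lambda\dim V_\lambda^d$, and $\dim V_\lambda^M=\frac{f^\lambda}{n!}\prod_{\square\in\lambda}(M+c(\square))$.
2. The operator $\sum_{i<j\le n}S_{ij}$ equals $p(\lambda)$ on the range of $Y_\lambda$. The projectors $Y_\mu$ and $Y_\lambda\otimes I$ commute, and their product is nonzero exactly when $\lambda\nearrow\mu$.
3. Under $\mathrm U(d)\times \mathrm U(M)$, the symmetric subspace of $(\mathbb C^d\otimes\mathbb C^M)^{\otimes n}$ is $\bigoplus_{\lambda\vdash n}V_\lambda^d\otimes V_\lambda^M$. The summands are irreducible and pairwise inequivalent. The projector $\Pi_\lambda$ onto the $\lambda$-summand agrees with $Y_\lambda\otimes I$ on the symmetric subspace.

## 3 Query Bounds Via Coupling

Fix $M\ge d$ and let $\mathcal V=\mathbb C^d\otimes\mathbb C^M$. For a unit vector $x\in\mathcal V$, let $\rho_x$ be its reduced state on $\mathbb C^d$. Embed $\mathcal V$ in $\mathbb C^d\otimes\mathbb C^{M+1}$ so that it is orthogonal to $|0\rangle$, and set
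$$H(x)=|x\rangle\langle0|+|0\rangle\langle x|,\qquad U_x=e^{-i\pi H(x)/2}.$$
Then $U_x|0\rangle=-i|x\rangle$, so $U_x$ is an oracle for $\rho_x$.

**Definition 3.** A *prior* is a $\mathrm U(d)\times\mathrm U(M)$-invariant distribution $\nu$ on unit vectors of $\mathcal V$, under which $\rho_x$ has full rank almost surely. Its *growth chain* has transition probabilities
$$P(\mu\mid\lambda)=\frac{\mathbb E\operatorname{tr}\big[\rho_x^{\otimes(n+1)}\,Y_\mu(Y_\lambda\otimes I)\big]}{\mathbb E\operatorname{tr}\big[\rho_x^{\otimes n}\,Y_\lambda\big]},\qquad\lambda\vdash n,\quad\lambda\nearrow\mu .$$

**Example 4.** The step from one box to two is the swap test. The second box joins the first row with probability $\frac12(1+\mathbb E\operatorname{tr}\rho_x^2)$.

In this section, a *polynomial* is a polynomial in the coordinates of $x$, without their conjugates. The amplitudes of an algorithm that only receives copies of $x$ are polynomials. An oracle can also apply $\langle x|$, and the next quantity measures the effect of this.

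**Definition 5.** The *leakage* of a prior $\nu$ is the least $\ell$ with the following property. For every $\mathcal V$-valued polynomial $F$, the $L^2(\nu)$ distance from $x\mapsto\langle x,F(x)\rangle$ to the polynomials is at most $\ell\,\|F\|_{L^2(\nu)}$.

The following theorem says that two priors are hard to distinguish if both have small leakage and their growth chains can be coupled cheaply.

**Theorem 6.** Let $\nu_0,\nu_1$ be priors with growth chains $P_0,P_1$ and leakages $\ell_0,\ell_1$. Let $v\ge0$ be a function on diagrams, bounded by a polynomial in the number of boxes, with $v(\emptyset)=0$. Suppose that for some $\eta,\gamma>0$ and every $\lambda$:

- (a) $\sum_\mu\big(\sqrt{P_1(\mu\mid\lambda)}-\sqrt{P_0(\mu\mid\lambda)}\big)^2\le\eta^2v(\lambda)$;
- (b) $\sum_\mu P_0(\mu\mid\lambda)\,(v(\mu)-v(\lambda))^2\le1+\gamma^2v(\lambda)$;
- (c) $v(\lambda)\le2v(\mu)+6$ whenever $\lambda\nearrow\mu$.

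Consider an algorithm that makes $q$ queries to $U_x$, and let $T=\pi q/2$. Its acceptance probabilities under $x\sim\nu_0$ and $x\sim\nu_1$ differ by at most
$$T(\ell_0+\ell_1)+\eta T\sqrt{6+4T+2\gamma^2T^2}.$$

*Proof.* **Step 1: the coupling.** For $b\in\{0,1\}$, Fact 2(3) and Schur's lemma give
$$\omega_n^b:=\mathbb E_{\nu_b}|x\rangle\langle x|^{\otimes n}=\sum_{\lambda\vdash n}w_b(\lambda)\,\Pi_\lambda .$$
Each $w_b(\lambda)$ is positive, because $\rho_x$ has full rank.

For $u\in\mathcal V^{\otimes n}$, let $f_u(x)=\langle u,x^{\otimes n}\rangle$. Let $\mathcal P_\lambda$ be the space of all $f_u$ with $u$ in the range of $\Pi_\lambda$. These spaces span the polynomials. They are mutually orthogonal in $L^2(\nu_b)$: for equal degrees by the formula for $\omega_n^b$, and for different degrees by invariance under phases. On $\mathcal P_\lambda$ we have $\|f_u\|_b^2=w_b(\lambda)\|u\|^2$.

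Let $\mathcal H_b$ be the closure of the polynomials in $L^2(\nu_b)$. Our coupling is the map $\Gamma:\mathcal H_0\to\mathcal H_1$ that multiplies $\mathcal P_\lambda$ by $\sqrt{w_0(\lambda)/w_1(\lambda)}$. It is unitary, and it fixes the constant function $1$.

**Step 2: adding a box.** Define $X_b:\mathcal H_b\to\mathcal H_b\otimes\mathcal V$ by $(X_bf)(x)=f(x)\,x$. For $\lambda\vdash n$ and $\mu\vdash n+1$, let $X_{\lambda\mu}:\mathcal P_\lambda\to\mathcal P_\mu\otimes\mathcal V$ be its component. As a map of polynomials, $X_{\lambda\mu}$ does not depend on $b$.

The map $X_{\lambda\mu}$ commutes with the action of $\mathrm U(d)\times\mathrm U(M)$. The spaces $\mathcal P_\lambda$ are irreducible and pairwise inequivalent. By Schur's lemma, each $X_{\lambda\mu}$ is a multiple of an isometry, and distinct pairs $(\lambda,\mu)$ give orthogonal ranges.

To find the multiple, let $u$ run over an orthonormal basis of the range of $\Pi_\lambda$, and let $e$ run over one of $\mathcal V$. Then $\sum_u\|f_u\|_b^2=\operatorname{tr}[\omega_n^b\Pi_\lambda]$, and
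$$\sum_u\|X_{\lambda\mu}f_u\|_b^2=w_b(\mu)\sum_{u,e}\|\Pi_\mu(u\otimes e)\|^2=\operatorname{tr}\big[\omega^b_{n+1}\Pi_\mu(\Pi_\lambda\otimes I)\big].$$
By Fact 2, the second sum divided by the first is $P_b(\mu\mid\lambda)$ if $\lambda\nearrow\mu$, and is zero otherwise.

Conjugation by $\Gamma$ multiplies each component by a positive number. So there are partial isometries $J_{\lambda\mu}$, with initial spaces $\mathcal P_\lambda$ and mutually orthogonal ranges in $\mathcal P_\mu\otimes\mathcal V$, such that
$$X_0=\sum_{\lambda\nearrow\mu}\sqrt{P_0(\mu\mid\lambda)}\,J_{\lambda\mu},\qquad\Gamma^{-1}X_1\Gamma=\sum_{\lambda\nearrow\mu}\sqrt{P_1(\mu\mid\lambda)}\,J_{\lambda\mu}.\tag{1}$$
The same comparison gives
$$\frac{P_1(\mu\mid\lambda)}{P_0(\mu\mid\lambda)}=\frac{w_1(\mu)\,w_0(\lambda)}{w_0(\mu)\,w_1(\lambda)}.\tag{2}$$

Let $E=\Gamma^{-1}X_1\Gamma-X_0$. We also write $v$ for the operator that equals $v(\lambda)$ on $\mathcal P_\lambda$. By (1) and (a),
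$$\|Ef\|^2\le\eta^2\langle f,vf\rangle.\tag{3}$$
By Cauchy–Schwarz in $\mu$, followed by (a), (c) and the orthogonality of the ranges,
$$\|E^\dagger F\|^2\le\eta^2\sum_{\lambda\nearrow\mu}v(\lambda)\|J_{\lambda\mu}^\dagger F\|^2\le\eta^2\langle F,(2v+6)F\rangle.\tag{4}$$

**Step 3: restricting to polynomials.** Defer all measurements to the end. A query is evolution for time $\pi/2$ under $H(x)\otimes C$, where $C$ is a Hermitian operator on the workspace with eigenvalues in $\{0,\pm1\}$. The algorithm is thus an evolution of total duration $T$, interrupted by unitaries that do not depend on $x$.

View its state at time $t$ as a vector-valued function of $x$. This is a unit vector $\Psi_t^b$ over $L^2(\nu_b)$, and it is constant in $x$ at time $0$. The compression of the Hamiltonian to $\mathcal H_b$ is
$$\tilde H_b=\big(X_b\langle0|+|0\rangle X_b^\dagger\big)\otimes C .$$
Let $\Phi^b_t$ be the state obtained by running the algorithm with $\tilde H_b$ instead.

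The term $|x\rangle\langle0|$ maps polynomials to polynomials. So on states over $\mathcal H_b$, the true and compressed Hamiltonians differ by an operator of norm at most $\ell_b$. Duhamel's formula gives
$$\|\Psi^b_T-\Phi^b_T\|\le T\ell_b.\tag{5}$$

**Step 4: the cost of the coupling.** Let $\bar v(t)=\langle\Phi_t^0,v\,\Phi_t^0\rangle$. The $j$th term in the Dyson series of $\Phi_t^0$ has degree at most $j$ and norm at most $t^j/j!$. Hence $\bar v$ is finite and is differentiable during each query. The unitaries between queries do not change it.

By (1) and (b), $\|(vX_0-X_0v)f\|^2\le\langle f,(1+\gamma^2v)f\rangle$. Therefore
$$|\bar v'(t)|=\big|\langle\Phi_t^0,[\tilde H_0,v]\,\Phi_t^0\rangle\big|\le2\sqrt{1+\gamma^2\bar v(t)}.$$
Integrating from $\bar v(0)=0$ gives $\bar v(t)\le2t+\gamma^2t^2$.

Now $\Gamma^{-1}\tilde H_1\Gamma-\tilde H_0=(E\langle0|+|0\rangle E^\dagger)\otimes C$. Its two terms act on orthogonal subspaces and have orthogonal ranges. By (3), (4) and Duhamel's formula,
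$$\|\Phi_T^1-\Gamma\Phi_T^0\|\le\int_0^T\eta\sqrt{2\bar v(t)+6}\;dt\le\eta T\sqrt{6+4T+2\gamma^2T^2}.\tag{6}$$

The map $\Gamma$ does not act on the algorithm's registers, so $\Phi^0_T$ and $\Gamma\Phi^0_T$ have the same acceptance probability. The acceptance probabilities of two unit vectors differ by at most their distance. Adding (6) and the two bounds (5) completes the proof. ∎

## 4 Hilbert–Schmidt Testing

The main result of this section is the following.

**Theorem 7.** There is an absolute constant $\delta_0>0$ such that, for all $d\ge2$ and $0<\delta\le\delta_0$,
$$\mathsf Q({\tt HS},d,\delta)=\Theta\Big(\min\Big\{\frac1{\delta^{4/3}},\ \frac{\sqrt d}\delta\Big\}\Big).$$
The upper bound holds for all $0<\delta\le\sqrt2$, with a tester that always accepts when $\rho=\sigma$.

### 4.1 Hilbert–Schmidt Testing – Upper Bounds

We use a standard form of amplitude amplification. Let $\Lambda,\Lambda'$ be projectors, and let $\xi$ be a unit vector in the range of $\Lambda$. The procedure $\mathrm{Detect}(\Lambda,\Lambda',\xi,m)$ picks $j$ uniformly from $\{0,\dots,m-1\}$ and applies $((2\Lambda-I)(I-2\Lambda'))^j$ to $\xi$. It then measures $\{\Lambda',I-\Lambda'\}$, and *fires* on the first outcome. It uses only one copy of $\xi$.

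**Lemma 8.** If $\Lambda'\Lambda=0$, then Detect never fires. In general it fires with probability at least $\frac14\|\xi'\|^2$, where $\xi'$ is the projection of $\xi$ onto the eigenspaces of $\Lambda\Lambda'\Lambda$ with eigenvalue at least $1/m^2$.

The proof is in Appendix A. Let
$$\Delta=\frac{\rho-\sigma}2,\qquad\tau=\frac{\rho+\sigma}2,\qquad\beta^2=\operatorname{tr}(\tau\Delta^2).$$

A *block* consists of a label qubit, a system $A=\mathbb C^d$, and a purifying register large enough for both oracles. Two queries implement a unitary $\mathrm{Prep}$ on a block with
$$\mathrm{Prep}\,|0\rangle=|\psi\rangle:=\tfrac1{\sqrt2}\big(|0\rangle\otimes U_\rho|0\rangle+|1\rangle\otimes U_\sigma|0\rangle\big).$$
Let $Z=\mathrm{diag}(1,-1)$ act on the label. The reduced state of $\psi$ on $A$ is $\tau$. For every operator $N$ on $A$, we have $\langle\psi|Z\otimes N|\psi\rangle=\operatorname{tr}(\Delta N)$.

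We use blocks $0,1,\dots,s$, and write $\operatorname{tr}_0$ for the partial trace over $A_0$. For a unitary $W$ on $A_0$ and blocks $1,\dots,s$, let
$$B[W]=\mathrm{Prep}_0^\dagger\,Z_0\,W\,\mathrm{Prep}_0 .$$
This unitary costs four queries, and
$$\langle0|_0\,B[W]\,|0\rangle_0=\operatorname{tr}_0(\Delta_{A_0}W).\tag{7}$$
For $W=S_{01}$, the right side is $\Delta$ acting on $A_1$.

Our statistic uses a product of partial swaps. Let $\theta=\arctan(1/\sqrt s)$, and define
$$W_j=\cos\theta\,I+i\sin\theta\,Z_jS_{0j},\qquad W=W_s\cdots W_1,\qquad K=\operatorname{tr}_0(\Delta_{A_0}W).$$
Let $\Lambda_0=|0\rangle\langle0|_0\otimes I$.

> **Algorithm 1** (Hilbert–Schmidt testing). Set $s=\lceil16\,\delta^{-4/3}\rceil$. Run both steps below 12 times, on fresh registers. Reject if any call fires, and accept otherwise.
>
> 1. On blocks $0$ and $1$, let $B_1=B[S_{01}]\,\mathrm{Prep}_1$. Run $\mathrm{Detect}\big(|00\rangle\langle00|,\ B_1^\dagger\Lambda_0B_1,\ |00\rangle,\ s\big)$.
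> 2. Prepare $\Omega=\psi^{\otimes s}$ in blocks $1,\dots,s$. Run $\mathrm{Detect}\big(\Lambda_0,\ B[W]^\dagger\Lambda_0B[W],\ |0\rangle\otimes\Omega,\ s\big)$.

Each reflection costs $O(1)$ queries, so the algorithm makes $O(s)$ queries in total. To analyze Step 2, we bound the mean and the variance of $K$. Let $\kappa=\langle\Omega,K\Omega\rangle$.

**Lemma 9.** If $\|\Delta\|_\infty\le1/\sqrt s$, then $|\kappa|\ge0.3\sqrt s\,\|\Delta\|_2^2$.

*Proof.* Each block appears in exactly one factor of $W$. Taking its expectation replaces $Z_jS_{0j}$ by $\Delta_{A_0}$. Hence
$$\kappa=\cos^s\theta\,\operatorname{tr}\big[\Delta(I+i\Delta/\sqrt s)^s\big].$$
Let $y$ be an eigenvalue of $\Delta$. The angle $\phi=s\arctan(|y|/\sqrt s)$ lies between $\frac\pi4\sqrt s\,|y|$ and $1$. So
$$y\operatorname{Im}(1+iy/\sqrt s)^s\ge|y|\sin\phi\ge\tfrac12\sqrt s\,y^2 .$$
Sum over the eigenvalues, and use $\cos^s\theta=(1+1/s)^{-s/2}\ge e^{-1/2}\ge0.6$. ∎

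**Lemma 10.** $\|(K^\dagger-\bar\kappa)\Omega\|\le\beta$.

*Proof.* We first bound the sensitivity of $K^\dagger=\operatorname{tr}_0(\Delta_{A_0}W^\dagger)$ to block $j$. Write $W^\dagger=L\,W_j^\dagger R$, where $L=W_1^\dagger\cdots W_{j-1}^\dagger$ and $R=W_{j+1}^\dagger\cdots W_s^\dagger$. Let $\tilde L,\tilde R$ be the same unitaries with $A_j$ in place of $A_0$.

For operators $a,b$ on $A_0$, we have $\operatorname{tr}_0(a\,S_{0j}\,b)=(ba)_{A_j}$. Apart from $A_0$, the operators $L$ and $R$ act on disjoint registers. So by linearity,
$$K^\dagger=K_j-i\sin\theta\;Z_j\,\tilde R\,\Delta_{A_j}\tilde L,\qquad K_j:=\cos\theta\,\operatorname{tr}_0(\Delta_{A_0}LR).$$
The operator $K_j$ acts trivially on block $j$. Since $Z_j\tilde R$ is unitary,
$$\|(K^\dagger-K_j)\Omega\|^2=\sin^2\theta\,\operatorname{tr}(\Delta^2\tau'),$$
where $\tau'$ is the reduced state of $\tilde L\Omega$ on $A_j$.

The register $A_j$ starts in the state $\tau$. Each factor of $\tilde L$ couples it to a fresh block, and so acts on it as the channel
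$$\chi\ \mapsto\ \cos^2\theta\,\chi+\sin^2\theta\,\tau-i\sin\theta\cos\theta\,[\Delta,\chi].$$
Since $\operatorname{tr}(\Delta^2[\Delta,\chi])=0$, this channel preserves the equation $\operatorname{tr}(\Delta^2\chi)=\beta^2$. Therefore
$$\|(K^\dagger-K_j)\Omega\|^2=\beta^2\sin^2\theta\le\beta^2/s .$$

Now let $N_j$ be the projector $|\psi\rangle\langle\psi|$ on block $j$. These projectors commute, so $I-\prod_jN_j\preceq\sum_j(I-N_j)$. Also $(I-N_j)K_j\Omega=0$. Hence
$$\|(K^\dagger-\bar\kappa)\Omega\|^2=\Big\|\Big(I-\prod_jN_j\Big)K^\dagger\Omega\Big\|^2\le\sum_j\|(K^\dagger-K_j)\Omega\|^2\le\beta^2.\qquad∎$$

We now prove that Algorithm 1 is correct. If $\rho=\sigma$, then (7) vanishes and no call fires. Suppose that $\|\rho-\sigma\|_2\ge\delta$.

**Case 1: $\beta\ge1/s$.** In Step 1, the initial vector is an eigenvector of $\Lambda\Lambda'\Lambda$ with eigenvalue $\|\Delta_A\psi\|^2=\beta^2$. So the call fires with probability at least $1/4$.

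**Case 2: $\beta<1/s$.** Let $e$ be a unit eigenvector of $\Delta$ with eigenvalue $y$. Since $-\tau\preceq\Delta\preceq\tau$, we have $|y|\le\langle e,\tau e\rangle$, and hence $|y|^3\le\beta^2$. Thus $\|\Delta\|_\infty\le s^{-2/3}\le s^{-1/2}$. Lemma 9 and $s^{3/2}\ge64/\delta^2$ give
$$|\kappa|\ge0.075\sqrt s\,\delta^2\ge4/s .$$

In Step 2 we have $\Lambda\Lambda'\Lambda=|0\rangle\langle0|\otimes K^\dagger K$. Let $N$ be the spectral projector of $K^\dagger K$ for the interval $[0,1/s^2)$, so that $\|NK^\dagger\|_\infty\le1/s$. By Lemma 10,
$$|\kappa|\,\|N\Omega\|\le\|NK^\dagger\Omega\|+\|(K^\dagger-\bar\kappa)\Omega\|\le2/s .$$
So $\|N\Omega\|\le1/2$, and the call fires with probability at least $\frac14\cdot\frac34=\frac3{16}$.

In both cases the algorithm accepts with probability at most $(13/16)^{12}<0.1$. This proves the bound $O(\delta^{-4/3})$.

The bound $O(\sqrt d/\delta)$ is due to [GL20], and it also follows from Step 1. Replace $\mathrm{Prep}_1$ by a unitary that prepares a maximally entangled state of $A_1$ and an ancilla. The eigenvalue becomes $\|\Delta\|_2^2/d\ge\delta^2/(4d)$, so $m=\lceil2\sqrt d/\delta\rceil$ suffices in Detect.

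### 4.2 Hilbert–Schmidt Testing – Lower Bounds

We use Le Cam's method. Fix $M\ge2d$, and consider two priors on $\mathbb C^d\otimes\mathbb C^M$.

**Prior $\nu_0$.** The vector $x$ is a random maximally entangled state. As a $d\times M$ matrix, $\sqrt d\,x$ consists of the first $d$ rows of a Haar unitary. Here $\rho_x=I/d$.

**Prior $\nu_1$.** The vector $x$ is uniform on the unit sphere.

We first compute the cost of coupling their growth chains.

**Lemma 11.** These priors satisfy (a), (b) and (c) of Theorem 6 with $\eta=1/M$, $\gamma=2/d$ and
$$v(\lambda)=n+\frac{2p(\lambda)}d-\frac{n^2}{d^2}\qquad(\lambda\vdash n).$$

*Proof.* Fix $\lambda\vdash n$, and let $c=p(\mu)-p(\lambda)$ be the content of the added box. We have
$$P_0(\mu\mid\lambda)=\frac{\operatorname{tr}[Y_\mu(Y_\lambda\otimes I)]}{d\operatorname{tr}Y_\lambda}.$$
By Fact 2(2), the operator $\Sigma=\sum_{i\le n}S_{i,n+1}$ equals $c$ on the range of $Y_\mu(Y_\lambda\otimes I)$. Tracing out the last copy gives
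$$\operatorname{tr}_{n+1}\Sigma=nI,\qquad\operatorname{tr}_{n+1}\Sigma^2=nd\,I+2\sum_{i<j\le n}S_{ij}.$$
So under $P_0(\cdot\mid\lambda)$, the content $c$ has mean $n/d$ and variance $v(\lambda)$. In particular $v\ge0$.

*Condition (a).* The state $\omega^1_n$ is maximally mixed on the symmetric subspace. For $\nu_0$ we have $w_0(\lambda)\operatorname{tr}\Pi_\lambda=d^{-n}\operatorname{tr}Y_\lambda$. By Fact 2,
$$w_1(\lambda)=\frac{n!}{\prod_{j=0}^{n-1}(dM+j)},\qquad w_0(\lambda)=\frac{n!}{\prod_{\square\in\lambda}(dM+d\,c(\square))}.$$
Substituting in (2),
$$\frac{P_1(\mu\mid\lambda)}{P_0(\mu\mid\lambda)}=\frac{dM+dc}{dM+n}=1+\frac{c-n/d}{M+n/d}.$$
Since $|\sqrt{1+z}-1|\le|z|$ for $z\ge-1$, the sum in (a) is at most $v(\lambda)/M^2$.

*Condition (b).* By the definition of $v$,
$$v(\mu)-v(\lambda)=1-\frac1{d^2}+\frac2d\Big(c-\frac nd\Big).\tag{8}$$
Its mean square under $P_0$ is $(1-d^{-2})^2+4v(\lambda)/d^2$.

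*Condition (c).* The formula for $p(\lambda)$ gives
$$d\,v(\lambda)=\sum_{i\le d}\Big(\lambda_i-\frac nd\Big)^2+\sum_{i<j\le d}(\lambda_i-\lambda_j).$$
So $|\lambda_i-n/d|\le\sqrt{d\,v(\lambda)}$ for every $i$. A box added to row $i$ has $c=\lambda_i+1-i\ge\lambda_i-d$. By (8),
$$v(\mu)\ge v(\lambda)-2\sqrt{v(\lambda)/d}-2\ge\tfrac12v(\lambda)-3.\qquad∎$$

We need two more properties of the priors. They are proved in Appendices B and C.

**Lemma 12.** Both priors have leakage at most $1/\sqrt{d(M-d)}$.

**Lemma 13.** There is an absolute constant $c_0\in(0,1)$ with the following property. Let $x\sim\nu_1$ and $\Xi=\rho_x-I/d$. Let $\mathcal L$ be an orthogonal projection on the space of traceless Hermitian matrices. Suppose that $\mathcal L$ has rank at least $(d^2-1)/2$, and increases operator norms by a factor of at most $4$. Then
$$\mathbb E\|\Xi\|_2^2\le\frac1M,\qquad\Pr\Big(\|\mathcal L\Xi\|_1\ge c_0\sqrt{d/M}\Big)\ge c_0 .$$

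Until Section 6, $\mathcal L$ is the identity. All our lower bounds come from the next statement.

**Proposition 14.** Let $M\ge2d$. An algorithm with $q$ queries distinguishes $\nu_0$ from $\nu_1$ with advantage
$$O\Big(\frac{q^{3/2}}M+\frac q{\sqrt{dM}}\Big).$$
Consequently, let $\mathcal F$ be a set of states with $\Pr_{\nu_1}(\rho_x\in\mathcal F)\ge c_0/2$. Any tester that accepts $I/d$ and rejects every state in $\mathcal F$, each with probability at least $0.9$, makes $\Omega(\min\{M^{2/3},\sqrt{dM}\})$ queries.

*Proof.* By Theorem 6 and Lemmas 11 and 12, the advantage is
$$O\Big(\frac q{\sqrt{dM}}+\frac{q^{3/2}}M+\frac{q^2}{dM}\Big).$$
The last term is the square of the first. It can be dropped, because the advantage is at most $1$.

For the second claim, reduce the tester's error to $c_0/8$ by a majority of $O(1)$ runs. It then rejects with probability at most $c_0/8$ under $\nu_0$, and at least $3c_0/8$ under $\nu_1$. So its advantage is at least the constant $c_0/4$. ∎

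To finish the proof of Theorem 7, let $\delta_0=c_0/2$. Set $M=\lfloor c_0^2/\delta^2\rfloor\ge4$ and $d'=\min\{d,\lfloor M/2\rfloor\}$. Use the two priors on a $d'$-dimensional subspace of $\mathbb C^d$, and let $\sigma$ be maximally mixed on that subspace. By Lemma 13, with probability at least $c_0$ under $\nu_1$,
$$\|\rho_x-\sigma\|_2\ge\frac{\|\rho_x-\sigma\|_1}{\sqrt{d'}}\ge\frac{c_0}{\sqrt M}\ge\delta .$$
Proposition 14 gives $\Omega(\min\{M^{2/3},\sqrt{d'M}\})$ queries. If $d'<d$, then $\sqrt{d'M}=\Omega(M)$. In all cases the bound is therefore $\Omega(\min\{\delta^{-4/3},\sqrt d/\delta\})$. ∎

## 5 Identity and Closeness Testing

We now turn to trace distance.

**Theorem 15.** There is an absolute constant $\alpha_0>0$ such that, for all $d\ge2$ and $0<\alpha\le\alpha_0$, each of $\mathsf Q({\tt MT},d,\alpha)$, $\mathsf Q({\tt IT},d,\alpha)$ and $\mathsf Q({\tt CT},d,\alpha)$ is
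$$\begin{cases}\Theta\big(d^{2/3}/\alpha^{4/3}\big),&\text{when }\alpha\ge1/\sqrt d,\\[2pt]\Theta(d/\alpha),&\text{when }\alpha\le1/\sqrt d.\end{cases}$$
If one of the two states is promised to have rank at most $r$, then $O(r^{2/3}/\alpha^{4/3})$ queries suffice for closeness testing.

A tester can build its own oracle for a known state. Hence $\mathsf Q({\tt MT})\le\mathsf Q({\tt IT})\le\mathsf Q({\tt CT})$. It suffices to bound closeness testing from above and mixedness testing from below.

### 5.1 Closeness Testing – Upper Bounds

If $d_{\rm tr}(\rho,\sigma)\ge\alpha$, then $\|\rho-\sigma\|_2\ge2\alpha/\sqrt d$. Theorem 7 with $\delta=2\alpha/\sqrt d$ gives $O(\min\{d^{2/3}/\alpha^{4/3},d/\alpha\})$ queries.

Suppose now that $\rho$ has rank at most $r$; the case of $\sigma$ is symmetric. The positive part of $\rho-\sigma$ has rank at most $r$ and trace at least $\alpha$. So $\|\rho-\sigma\|_2\ge\alpha/\sqrt r$, and we run Algorithm 1 with this value of $\delta$.

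### 5.2 Mixedness Testing – Lower Bounds

Let $\alpha_0=c_0/4$ and $M=\lfloor c_0^2d/(4\alpha^2)\rfloor$, so that $M\ge2d$. By Lemma 13, $d_{\rm tr}(\rho_x,I/d)\ge\alpha$ with probability at least $c_0$ under $\nu_1$. Proposition 14 gives
$$\mathsf Q({\tt MT},d,\alpha)=\Omega\big(\min\{M^{2/3},\sqrt{dM}\}\big)=\Omega\Big(\min\Big\{\frac{d^{2/3}}{\alpha^{4/3}},\frac d\alpha\Big\}\Big).$$
The hard oracles have a purifying register of dimension $O(d/\alpha^2)$. ∎

## 6 Independence Testing

Here the tester has an oracle for a state $\rho$ on $\mathbb C^{d_1}\otimes\mathbb C^{d_2}$. It must accept if $\rho$ is a product state. It must reject if $\rho$ is at trace distance at least $\alpha$ from every product state.

**Theorem 16.** Let $d_1,d_2\ge2$ and $d=d_1d_2$. For all $\alpha$ below an absolute constant, the query complexity of independence testing is $\Theta(\min\{d^{2/3}/\alpha^{4/3},d/\alpha\})$.

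*Proof.* Let $\rho_1,\rho_2$ be the marginals of $\rho$. Two queries implement an oracle for $\rho_1\otimes\rho_2$. Testing closeness of $\rho$ and $\rho_1\otimes\rho_2$ gives the upper bound.

For the lower bound, let $\mathcal E_i$ be the channel that replaces factor $i$ by the maximally mixed state. Let $\mathcal L=(\mathrm{id}-\mathcal E_1)(\mathrm{id}-\mathcal E_2)$. This is an orthogonal projection of rank $(d_1^2-1)(d_2^2-1)\ge\frac9{16}d^2$. It increases operator norms by a factor of at most $4$, so Lemma 13 applies.

Let $\rho=\rho_x$ with $x\sim\nu_1$, and let $\Xi_i=\rho_i-I/d_i$. Then
$$\rho-\rho_1\otimes\rho_2=\mathcal L\Xi-\Xi_1\otimes\Xi_2,\qquad\mathbb E\|\Xi_1\otimes\Xi_2\|_1\le\mathbb E\|\Xi\|_1^2\le d/M .$$
Suppose that $\sqrt{d/M}\le c_0^2/4$. By Lemma 13 and Markov's inequality, with probability at least $c_0/2$,
$$\|\rho-\rho_1\otimes\rho_2\|_1\ge\tfrac{c_0}2\sqrt{d/M}.$$
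For every product state $\sigma_1\otimes\sigma_2$, the triangle inequality gives $\|\rho-\rho_1\otimes\rho_2\|_1\le3\|\rho-\sigma_1\otimes\sigma_2\|_1$. So on this event, $\rho$ is at trace distance at least $\frac{c_0}{12}\sqrt{d/M}$ from every product state.

Since $I/d$ is a product state, Proposition 14 with $M=\lfloor c_0^2d/(144\alpha^2)\rfloor$ gives the lower bound. The conditions on $M$ hold once $\alpha$ is below an absolute constant. ∎

## Appendix A. Proof of Lemma 8

Expand $\xi$ in an orthonormal eigenbasis of $\Lambda\Lambda'\Lambda$ on the range of $\Lambda$. For distinct basis vectors $e$, the spaces $\mathrm{span}\{e,\Lambda'e\}$ are orthogonal, and each is invariant under both projectors. So the firing probability is the weighted average of the firing probabilities of the basis vectors.

Suppose $e$ has eigenvalue $\sin^2\phi$, with $0\le\phi\le\pi/2$. On its space, the iteration is Grover's rotation by $2\phi$. The firing probability is $0$ when $\phi=0$, and $1$ when $\phi=\pi/2$. Otherwise, as in [BBHT98], it is
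$$\frac1m\sum_{j=0}^{m-1}\sin^2((2j+1)\phi)=\frac12-\frac{\sin4m\phi}{4m\sin2\phi}.$$
This is at least $1/4$ whenever $\sin2\phi\ge1/m$. Assume that $\sin\phi\ge1/m$.

If $\phi\le\pi/4$, then $\sin2\phi\ge\sin\phi\ge1/m$.

If $\phi>\pi/4$, write $\phi=\pi/2-\zeta$. When $4m\zeta\le\pi$, we have $\sin4m\phi\le0$, and the probability is at least $1/2$. When $4m\zeta>\pi$, we have $\sin2\phi=\sin2\zeta\ge4\zeta/\pi\ge1/m$. ∎

## Appendix B. Proof of Lemma 12

Let $1\le a<m$, let $U$ be Haar distributed on $\mathrm U(m)$, and let $\sqrt a\,x$ consist of its first $a$ rows. We prove the inequality of Definition 5 with $\ell=1/\sqrt{a(m-a)}$. The prior $\nu_0$ is the case $(a,m)=(d,M)$. The prior $\nu_1$ is the case $(a,m)=(1,dM)$, and $dM-1\ge d(M-d)$. So this proves the lemma.

Below, a *polynomial* is a polynomial in the entries $U_{iz}$ with $i\le a$, and $\partial_{iz}$ is the formal derivative. Norms are in $L^2$ of Haar measure unless stated otherwise.

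**The operator $\Box$.** The complexified generators of left multiplication on $\mathrm U(m)$ are the derivations $D_{jk}$ given by
$$D_{jk}U_{lz}=\mathbb 1\{l=k\}\,U_{jz},\qquad D_{jk}\bar U_{lz}=-\mathbb 1\{l=j\}\,\bar U_{kz}.$$
Invariance of Haar measure gives $D_{jk}^\dagger=D_{kj}$. Let
$$\Box=\sum_{i\le a<k}D_{ki}D_{ik}.$$
For $i\le a<k$, the derivation $D_{ik}$ annihilates all polynomials. Hence the range of $\Box$ is orthogonal to the polynomials.

For a tuple $F=(F_{iz})_{i\le a,\,z\le m}$ of polynomials, let $g_F=\sum_{i,z}\bar U_{iz}F_{iz}$. Thus $\langle x,F\rangle=g_F/\sqrt a$. For $i\le a<k$, we have $D_{ik}g_F=-\sum_z\bar U_{kz}F_{iz}$. The rows of $U$ are orthonormal, so Bessel's inequality gives
$$\sum_{i\le a<k}\|D_{ik}g_F\|^2\le\|F\|^2.\tag{9}$$

Differentiating once more,
$$D_{ki}D_{ik}g_F=\sum_z\bar U_{iz}F_{iz}-\sum_{z,z'}\bar U_{kz}U_{kz'}\,\partial_{iz'}F_{iz}.$$
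Sum over $i\le a<k$, using $\sum_{k>a}\bar U_{kz}U_{kz'}=\mathbb 1\{z=z'\}-\sum_{j\le a}\bar U_{jz}U_{jz'}$. This gives
$$\Box g_F=g_{(m-a+\mathcal K)F}-\sum_{i,z}\partial_{iz}F_{iz},\tag{10}$$
where
$$(\mathcal KF)_{jz}=\sum_{i\le a}D_{ji}F_{iz}=\sum_{i\le a}\sum_{z'}U_{jz'}\,\partial_{iz'}F_{iz}.$$

**Positivity of $\mathcal K$.** The operator $\mathcal K$ preserves degrees, so we may restrict it to a finite-dimensional space. It is self-adjoint in $L^2$, because $D_{ji}^\dagger=D_{ij}$.

To locate its eigenvalues, use the Fischer inner product on polynomials, in which $\partial_{iz}$ is adjoint to multiplication by $U_{iz}$. In that inner product,
$$\langle F,\mathcal KF\rangle=\sum_{z,z'}\Big\|\sum_i\partial_{iz'}F_{iz}\Big\|^2\ge0 .$$
So all eigenvalues of $\mathcal K$ are nonnegative, and $\mathcal K\succeq0$ in $L^2$ as well.

**The bound.** Let $F'=(m-a+\mathcal K)^{-1}F$, so that $\|F'\|\le\|F\|/(m-a)$. Let $h=\Box g_{F'}$. By (10), $g_F-h$ is a polynomial, and $h$ is orthogonal to the polynomials. Thus $\|h\|$ is the distance from $g_F$ to the polynomials. By Cauchy–Schwarz and (9),
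$$\|h\|^2=\langle g_F,h\rangle=\sum_{i\le a<k}\langle D_{ik}g_F,D_{ik}g_{F'}\rangle\le\|F\|\,\|F'\|\le\frac{\|F\|^2}{m-a}.$$
Dividing by $a$ completes the proof. ∎

## Appendix C. Proof of Lemma 13

Since $\omega_2^1$ is maximally mixed on the symmetric subspace, $\mathbb E\operatorname{tr}\rho_x^2=(d+M)/(dM+1)$. Hence
$$\mathbb E\|\Xi\|_2^2=\frac{d^2-1}{d(dM+1)}\in\Big[\frac1{2M},\frac1M\Big].$$
The law of $\Xi$ is invariant under unitary conjugation, which acts irreducibly on traceless Hermitian matrices. So the covariance of $\Xi$ is a multiple of the identity, and $\mathbb E\|\mathcal L\Xi\|_2^2\ge1/(4M)$.

Next we bound the operator norm. Write $x=G/\|G\|_2$, where $G$ is a $d\times M$ matrix of independent standard complex Gaussians. We use the sample covariance bound [Ver18, Theorem 4.6.1], applied to the stacked real and imaginary parts of $G$. It states that there is an absolute constant $C$ such that, for every $u\ge0$, with probability at least $1-2e^{-u^2}$,
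$$\Big\|\frac1MGG^\dagger-I\Big\|_\infty\le C\max\{\zeta,\zeta^2\},\qquad\zeta=\frac{\sqrt d+u}{\sqrt M}.$$
Since $M\ge d$, integrating the tail gives $\mathbb E\|GG^\dagger-MI\|_\infty^4=O(d^2M^2)$.

The matrix $\|G\|_2^2\,\Xi$ is the traceless part of $GG^\dagger-MI$, so its operator norm is at most $2\|GG^\dagger-MI\|_\infty$. Also, $\|G\|_2$ is independent of $x$, and $\mathbb E\|G\|_2^8\ge(dM)^4$. Therefore, for an absolute constant $C_1\ge1$,
$$\big(\mathbb E\|\mathcal L\Xi\|_\infty^4\big)^{1/4}\le\frac{C_1}{\sqrt{dM}}.$$

Let $\mathcal A$ be the event that $\|\mathcal L\Xi\|_1\ge\frac1{8C_1}\sqrt{d/M}$. Outside $\mathcal A$, use $\|\mathcal L\Xi\|_2^2\le\|\mathcal L\Xi\|_1\|\mathcal L\Xi\|_\infty$. On $\mathcal A$, use $\|\mathcal L\Xi\|_2^2\le d\,\|\mathcal L\Xi\|_\infty^2$ and Cauchy–Schwarz. Together these give
$$\frac1{4M}\le\mathbb E\|\mathcal L\Xi\|_2^2\le\frac1{8M}+\frac{C_1^2}M\sqrt{\Pr(\mathcal A)}.$$
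So $\Pr(\mathcal A)\ge1/(64C_1^4)$, and the lemma holds with $c_0=1/(64C_1^4)$. ∎
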